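# Newton-type Methods and the Triangulation of Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which closed topological manifolds can carry a super-linearly convergent Newton-type method. The setting is a compact metric space with bi-Lipschitz coordinates in $\mathbb R^N$ and a retraction that moves each point by at most a multiple of its distance to the space. The method minimizes the linearized residual over the tangent cone and retracts the step. We prove that a closed manifold has a metric and coordinates for which this step is super-linear near every regular zero of every equation if and only if the manifold is triangulable. No regularity of charts is assumed. Consequently, in every dimension $n\ge4$ there are closed manifolds on which the method fails for every choice of metric and coordinates. As an application, a closed manifold has a length metric with curvature bounded above if and only if it is triangulable. In particular, closed locally CAT(0) four-manifolds are smoothable.

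## 1 Introduction

Pinta [17, 18] carried the nonsmooth Newton method [19] over to metric spaces. His framework has two ingredients: a map that turns vectors into steps on the space, and a notion of Newton differentiability. It is natural to ask which spaces have both. If arbitrary differentials are allowed, the second ingredient is no restriction, since the increment of a function can serve as its own differential. We therefore ask that the differential of the coordinate map take values in the tangent cone, as it does on Riemannian manifolds and on polyhedra. For closed manifolds the answer is then purely topological: the two ingredients exist exactly when the manifold is triangulable.

The closest earlier results concern atlases. Whitehead [23] triangulated $C^1$ manifolds, and the recent preprint [24] shows that manifolds with a delta-convex atlas have a piecewise linear (PL) structure. In contrast, Sullivan [22] showed that every manifold of dimension $n\ne4$ has a Lipschitz atlas, although non-triangulable manifolds exist for every $n\ge4$ [9, 14, 15]. Our hypotheses involve no atlas. They also hold for some manifolds that have no PL structure.

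The application concerns upper curvature bounds, which include the Hadamard spaces used in metric optimization. Berestovskii [1] put such a metric on every polyhedron. Lytchak and Nagano [12, 13] described the local topology of geodesically complete spaces of this kind, which in general cannot be triangulated. We know of no earlier proof that the closed manifolds among them can.

The proof builds a polyhedron that resembles the given space at every location and scale, and then recognizes it as a manifold. The construction combines Cousin's idea of a tagged partition with Besicovitch's selection of balls. The retraction in Section 7 adapts Reifenberg's iteration [20]. The final use of controlled topology follows Grove, Petersen and Wu [11].

## 2 Algebra

Throughout, $(\mathbb M,\operatorname{dist})$ is a compact metric space and $|\cdot|$ is the Euclidean norm. Open and closed Euclidean balls are denoted by $B_r(x)$ and $B_r[x]$, and the center is omitted when it is $0$. Closed manifolds are topological, compact and without boundary. *Triangulable* means homeomorphic to a finite simplicial complex.

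**Definition 1.** A *coordinate system* on $\mathbb M$ consists of a bi-Lipschitz embedding $\phi:\mathbb M\to\mathbb R^N$ and a map $R$ as follows. Identify $\mathbb M$ with $\phi(\mathbb M)$ and let $d(z)$ be the Euclidean distance from $z$ to $\mathbb M$. For some $s_0>0$ and $L\ge1$, the map $R:\{d\le s_0\}\to\mathbb M$ is continuous and
$$|R(z)-z|\le L\,d(z).\tag{1}$$

With $H(x,y)=y-x$ and $H^{-1}(x,v)=R(x+v)$, inequality (1) gives
$$|H^{-1}(x,v)-y|\le(1+L)\,|v-H(x,y)|.\tag{2}$$
This is a local form of the part of invertible compatibility [17, Definition 1] that is needed for convergence.

The space $\mathbb M$ is called *linearly locally contractible* if there is $C$ such that every sufficiently small ball, of radius $r$, contracts to a point in the concentric ball of radius $Cr$. The next lemma is standard.

**Lemma 1.** *If $\mathbb M$ is linearly locally contractible, every bi-Lipschitz embedding $\mathbb M\to\mathbb R^N$ is part of a coordinate system.*

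*Proof.* Triangulate $\mathbb R^N\setminus\mathbb M$ so that every simplex $\sigma$ satisfies $\operatorname{diam}\sigma\le\min_\sigma d$, and keep only the simplices close to $\mathbb M$. Send each vertex to a nearest point of $\mathbb M$. Suppose that $R$ satisfies (1) on the $(k-1)$-skeleton. It maps the boundary of a $k$-simplex $\sigma$ into a ball of radius at most a constant times $\min_\sigma d$. Contracting this ball extends $R$ over $\sigma$, with a larger constant in (1). After $N$ steps, put $R=\mathrm{id}$ on $\mathbb M$. ∎

## 3 Newton Differentiability

The tangent cone $T_x\mathbb M$ is the closed cone of all limits of $(x_k-x)/t_k$, where $x_k\in\mathbb M$ and $t_k\downarrow0$.

**Definition 2.** The *defect* of a coordinate system at $y\in\mathbb M$ is
$$\omega(y)=\limsup_{\mathbb M\ni x\to y}\frac{\operatorname{dist}(y-x,\,T_x\mathbb M)}{|y-x|},$$
with $\omega(y)=0$ at isolated points. If $\omega$ vanishes everywhere, $\mathbb M$ with this coordinate system is called a *Newton space*.

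Up to a sign convention, $\omega(y)=0$ says that $\phi$ is pointwise Newton differentiable at $y$ in the sense of [17], with a differential whose values $H(x,y)$ lie in $T_x\mathbb M$.

**Definition 3.** Let $F:\mathbb M\to\mathbb R^m$ and $G:\mathbb M\to\mathbb R^{m\times N}$. A zero $y$ of $F$ is called *regular* if
$$F(x)+G(x)(y-x)=o(|x-y|)\qquad\text{as }x\to y,$$
and there is $C$ such that, for $x$ near $y$,
$$\|G(x)\|\le C,\qquad |v-v'|\le C|G(x)(v-v')|\quad\forall v,v'\in T_x\mathbb M.$$
The *Newton step* from $x$ is
$$x^+=R(x+v),\qquad v\in\operatorname*{argmin}_{v'\in T_x\mathbb M}|F(x)+G(x)v'|.\tag{3}$$

For a square system on a smooth manifold, (3) is the usual Newton method with a retraction. The defect decides whether it works.

**Theorem 1.** *Fix a coordinate system and a point $y\in\mathbb M$.*

1. *If $\omega(y)=0$, then $|x^+-y|=o(|x-y|)$ for every equation with a regular zero at $y$.*
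2. *If $\omega(y)>0$, then for every $q<1$ there are an invertible matrix $A$ and points $x_k\to y$, $x_k\ne y$, with the following property. For $F(x)=A(x-y)$ and $G=A$, every Newton step satisfies $|x_k^+-y|\ge q|x_k-y|$.*

*Proof.* For the first claim, choose $v_0\in T_x\mathbb M$ with $v_0=y-x+o(|x-y|)$. Its linearized residual is $o(|x-y|)$, hence so is that of the minimizer $v$. Regularity gives $v-v_0=o(|x-y|)$, and (2) concludes.

For the second claim, there are $c>0$, a unit vector $e$ and points $x_k\to y$ such that $w_k=y-x_k$ satisfies $w_k/|w_k|\to e$ and $\operatorname{dist}(e,T_{x_k}\mathbb M)\ge c$. Let $A$ fix $e$ and multiply $e^\perp$ by a large number $K$. Write a minimizer in (3) as $v=ae+v^\perp$. Comparison with $v'=0$ gives
$$|A(v-w_k)|\le|Aw_k|=(1+o(1))|w_k|.$$
Thus $|v^\perp|\le3|w_k|/K$ for large $k$. If $a\le0$, the same inequality gives $a=o(|w_k|)$. If $a>0$, then $v/a$ is tangent, so $a\le|v^\perp|/c$. Finally $|x_k^+-x_k|\le(1+L)|v|$, which is at most $(1-q)|w_k|$ once $K$ and then $k$ are large. ∎

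## 4 Main Result

A locally Lipschitz map $F$ on an open subset of $\mathbb R^N$ is called *semismooth* here if, at every point $y$,
$$\sup_{G\in\partial F(z)}|F(z)-F(y)-G(z-y)|=o(|z-y|),$$
where $\partial F$ is the Clarke Jacobian.

**Theorem 2.** *For a closed topological manifold the following are equivalent.*

- (a) *It is triangulable.*
- (b) *It is homeomorphic to a Newton space.*
- (c) *It is homeomorphic to the image of a semismooth retraction of an open subset of some $\mathbb R^N$.*
- (d) *Its topology is induced by a length metric with curvature bounded above.*

*In dimension four, these conditions hold if and only if the manifold is smoothable.*

The central implication is (b)⇒(a), for which a small defect suffices.

**Theorem 3.** *For all $N$ and $L$ there is $\varepsilon_0>0$ with the following property. If a closed manifold has a coordinate system with these parameters and $\omega<\varepsilon_0$ everywhere, then it is triangulable.*

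**Corollary 1.** *For every $n\ge4$ there is a closed $n$-manifold on which, for every compatible metric and every coordinate system, the second alternative of Theorem 1 occurs at some point. For $n\ge5$, coordinate systems on this manifold do exist.*

*Proof.* Take a non-triangulable manifold [9, 14, 15] and apply Theorems 1 and 3. For $n\ge5$ it has a finite Lipschitz atlas [22]. The charts, multiplied by cutoff functions and listed together with these cutoffs, give an embedding to which Lemma 1 applies. ∎

For $n\ge5$, condition (a) cannot be strengthened to the existence of a PL structure, since some triangulable manifolds have none [15].

Manifolds of dimension at most three are triangulable. In higher dimensions we use two published results.

**(T1)** Let $P$ be a finite simplicial complex with the integral local homology of $\mathbb R^n$ at every point and with simply connected vertex links. If $n\ge5$, then $P$ is a topological manifold (Edwards and Cannon [3, 7]). If $n=4$, the links are simply connected closed 3-manifolds, so $P$ is a PL manifold by Perelman's theorem [16].

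**(T2)** For every closed $n$-manifold $\mathbb M$ with a compatible metric, $n\ge4$, there is $\alpha>0$ with the following property. Let $P$ be a closed $n$-manifold and let $f:P\to\mathbb M$ and $g:\mathbb M\to P$ be continuous. Suppose there are homotopies $fg\simeq\mathrm{id}$ and $gf\simeq\mathrm{id}$ whose tracks, the latter after composition with $f$, have diameter less than $\alpha$. Then $P$ is homeomorphic to $\mathbb M$. This is the $\alpha$-approximation theorem, proved in [4] for $n\ge5$ and in [8] for $n=4$.

Sections 5–8 prove Theorem 3. Sections 9 and 10 complete the proof of Theorem 2.

## 5 The Distance Function

The first step converts the one-sided condition on tangent cones into a two-sided condition on $d$.

Let $g$ be Lipschitz on $[0,1]$ with $g(0)=0$. Integrating $(g/t)'$ and using $t\log(1/t)\le1-t$ gives
$$g(t)-tg'(t)\le ct\ \text{ a.e.}\quad\Longrightarrow\quad g(t)-tg(1)\le c(1-t)\tag{4}$$
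for $c\ge0$. The same holds with norms on both left-hand sides.

**Proposition 1.** *Let $\mathbb M$ be a closed manifold with $\omega<\varepsilon_0$ everywhere, and put $\varepsilon=4L\varepsilon_0$. For every $y\in\mathbb R^N$ there is $r(y)>0$ such that*
$$\big|d((1-t)y+tz)-(1-t)d(y)-t\,d(z)\big|\le\varepsilon(1-t)|z-y|\tag{5}$$
*for all $z\in B_{r(y)}[y]$ and $t\in[0,1]$.*

*Proof.* Translate so that $y=0$, and put $g(t)=d(tz)-d(0)$. For $w\notin\mathbb M$, let $x$ be a nearest point of $\mathbb M$ and put $\nu=(w-x)/|w-x|$. Then $\langle\nu,\cdot\rangle\le0$ on $T_x\mathbb M$. The function $|\cdot-x|$ majorizes $d$ and agrees with it at $w$. Hence, if $w=tz\notin\mathbb M$ and $g'(t)$ exists,
$$g(t)-tg'(t)=d(w)-d(0)-\langle\nu,w\rangle.\tag{6}$$

Suppose first that $0\notin\mathbb M$. Expanding $d(0)\le|x|$ about $w$ shows that the right side of (6) is at least $-O(|w|^2)$. As $w\to0$, the point $x$ lies within $o(1)$ of some nearest point $x^*$ to $0$. Expanding $d(w)\le|w-x^*|$ shows that the right side is at most $o(|w|)$. Now (4) gives (5).

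Suppose next that $0\in\mathbb M$. The right side of (6) equals $-\langle\nu,x\rangle$, and $|x|\le2|w|$. If instead $tz\in\mathbb M$ and $g'(t)$ exists, then $g(t)=g'(t)=0$.

Choose $r$ so that $\operatorname{dist}(-x,T_x\mathbb M)\le\varepsilon_0|x|$ for $x\in\mathbb M\cap B_{2r}$. Then $-\langle\nu,x\rangle\le2\varepsilon_0|w|$ for $|w|<r$, and (4) gives
$$d(tz)\le2\varepsilon_0(1-t)|z|\qquad(z\in\mathbb M\cap B_r).\tag{7}$$

The opposite bound uses that $\mathbb M$ is a manifold. Fix $x\in\mathbb M\cap B_r$. As $\tau\downarrow0$, the maps $z\mapsto R(z/(1+\tau))$ converge uniformly to the identity on $\mathbb M\cap B_r$. Brouwer's theorem, applied in a chart around $x$, gives points $z_\tau\to x$ in $\mathbb M$ with $R(z_\tau/(1+\tau))=x$. By (1) and (7),
$$\Big|\frac{z_\tau-x}{\tau}-x\Big|=\frac{1+\tau}{\tau}\Big|\frac{z_\tau}{1+\tau}-x\Big|\le2L\varepsilon_0|z_\tau|.$$
Hence $\operatorname{dist}(x,T_x\mathbb M)\le2L\varepsilon_0|x|$. It follows that $|\langle\nu,x\rangle|\le4L\varepsilon_0|w|$ whenever $|w|<r/2$, and (4) gives (5). ∎

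The last estimate on normals is a quantitative form of the semismooth\* property of Gfrerer and Outrata [10].

## 6 Tagged Triangulations

The radius $r(y)$ has no continuity or positive lower bound. We need a triangulation that respects it and whose constants depend only on the dimension. For elementary PL topology we refer to [21].

**Lemma 2.** *Let $X\subset\mathbb R^N$ be compact and let $r:X\to(0,\infty)$ be arbitrary. There are finitely many points $u\in X$, radii $0<\rho_u\le r(u)$ and compact polyhedra $C_u\subset B_{\rho_u}[u]$ such that:*

- *the $C_u$ cover $X$;*
- *$C_u\cap\operatorname{int}C_{u'}=\emptyset$ for $u\ne u'$;*
- *$C_u$ is star-shaped with respect to every point of $B_{\rho_u/20}[u]$.*

*Proof.* Assign to each $u\in X$ a radius $r_u=2^{-m}\le r(u)/2$, with $m\ge1$. For $m=1,2,\dots$, consider the points of radius $2^{-m}$ not covered by the open balls already chosen, and select a maximal $2^{-m}$-separated subset of them. The selected balls $B_{r_u}(u)$ cover $X$. Keep a finite subcover and put $\rho_u=2r_u$. Distinct centers satisfy
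$$|u-u'|\ge\max(r_u,r_{u'}).\tag{8}$$

Let $\|x\|=\max_{a\in\mathcal A}\langle a,x\rangle$, where $\mathcal A$ is a finite symmetric set of unit vectors, sufficiently dense in the sphere. Define
$$p_u(x)=\|x-u\|-r_u,\qquad C_u=\{p_u\le0,\ p_u\le p_{u'}\text{ for all }u'\}.$$
These polyhedra cover $X$, and $u\in C_u\subset B_{\rho_u}[u]$.

We claim that if $u\ne u'$, $p_u(x)=p_{u'}(x)\le0$, and $a\in\mathcal A$ satisfies $\langle a,x-u'\rangle=\|x-u'\|$, then
$$\|x-u\|-\langle a,x-u\rangle>r_u/5.\tag{9}$$
The family of centers is finite. By compactness it is therefore enough to prove the lower bound $r_u/4$ for the Euclidean norm and a unit vector $a$.

Put $\ell=|x-u|$ and $\ell'=|x-u'|$. From $\ell-\ell'=r_u-r_{u'}$, the triangle inequality and (8), we obtain $\ell\ge r_u/2$ and $\ell'\ge r_{u'}/2$. In particular $a=(x-u')/\ell'$. Moreover $|u-u'|\ge\max(\ell,\ell')$, so the triangle $uxu'$ has an angle of at least $\pi/3$ at $x$. Thus $\ell-\langle a,x-u\rangle\ge\ell/2\ge r_u/4$, which proves the claim.

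Let $|z-u|\le r_u/10$ and let $x$ be as in the claim. Convexity and (9) give, for $0<t\le1$,
$$(p_u-p_{u'})(x+t(z-x))\le t\big(\|z-u\|-\|x-u\|-\langle a,z-x\rangle\big)<0.\tag{10}$$
Now follow the segment from any point of $C_u$ to $z$. The inequality $p_u\le0$ persists by convexity. By (10), $p_u-p_{u'}$ is negative after any point at which it vanishes. Hence the segment stays in $C_u$.

Finally, (10) with $z=u$ shows that no point of $C_u\cap C_{u'}$ is interior to $C_{u'}$. ∎

For a vertex $v$ of a triangulation, let $\lambda_v$ be its barycentric coordinate, extended by zero outside its star.

**Proposition 2.** *Let $T$ triangulate a compact polyhedron $X\subset\mathbb R^N$ of dimension at most $k$, and let $r:X\to(0,\infty)$ be arbitrary. There are a subdivision $S$ of $T$ and numbers $0<\rho_v\le r(v)$, indexed by its vertices, such that:*

1. *every simplex $\sigma$ of $S$ has a vertex $u$ with $\sigma\subset B_{\rho_u}[u]$;*
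2. *on every simplex, $\lambda_v$ is Lipschitz with constant $(21^k-1)/\rho_v$.*

*Proof.* The case $k=0$ is immediate. For the inductive step, decrease $r$ so that $B_{r(u)}[u]$ meets only simplices of $T$ containing $u$. Inside this ball, $X$ is then a cone with vertex $u$. Apply Lemma 2.

Let $m_u(x)=\inf\{t>0:x-u\in t(C_u-u)\}$. Star-shapedness with respect to a ball gives
$$t(C_u-u)+t'B_{\rho_u/20}\subset(t+t')(C_u-u)\qquad(t,t'>0).$$
Therefore $m_u$ is $20/\rho_u$-Lipschitz and $\partial C_u=\{m_u=1\}$. Consequently $X\cap C_u$ is the cone with vertex $u$ over $X_u=X\cap\partial C_u$. If $X_u$ is empty, this cone is $\{u\}$.

The polyhedron $X'=\bigcup_uX_u$ has dimension at most $k-1$. Triangulate it so that all sets $\tau\cap X_u$, $\tau\in T$, are subcomplexes. Apply the inductive hypothesis with the function $\min(r,\min_u\rho_u)$. Then add the vertices $u$ and the cones $u*\sigma'$ over the simplices $\sigma'\subset X_u$. Different cells meet only along their boundaries, so the result is a subdivision $S$ of $T$. It satisfies the first property.

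For the second, let $w$ be parallel to $u*\sigma'$. Fix a vertex $b$ of $\sigma'$ and write $w=a(u-b)+w'$, with $w'$ parallel to $\sigma'$. On this simplex $\lambda_u=1-m_u$. Hence
$$|a|=|D\lambda_u\,w|\le20|w|/\rho_u,\qquad|w'|\le21|w|.$$
A vertex $v$ of $\sigma'$ has $\rho_v\le\rho_u$, so
$$|D\lambda_v\,w|\le|a|+|D\lambda_v\,w'|\le\frac{20+21(21^{k-1}-1)}{\rho_v}|w|=\frac{21^k-1}{\rho_v}|w|.\qquad∎$$

## 7 Polyhedral Models

Two sets are called *$\delta$-close in $B_s[x]$* if every point of either set in this ball lies within $\delta s$ of the other set. Put
$$K=21^N,\qquad\delta=4(N+1)K\varepsilon.$$

**Proposition 3.** *Assume the conclusion of Proposition 1, with $\delta\le1/3$. For every $r_*\in(0,s_0]$ there is a finite simplicial complex $P\subset\mathbb R^N$ with the following properties.*

1. *The Hausdorff distance between $P$ and $\mathbb M$ is at most $r_*$.*
2. *For every $x\in P$ and $0<s\le s_0$, there is a copy $\mathbb M'=c+\mu\mathbb M$, with $s/s_0\le\mu\le1$, that is $\delta$-close to $P$ in $B_s[x]$.*
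3. *Every vertex $v$ of $P$ lies in $\mathbb M$. There is $s\le\min(r_*,r(v))$ such that $P$ is a cone with vertex $v$ inside $B_s(v)$ and is $\delta$-close to $\mathbb M$ itself in $B_s[v]$.*

*Proof.* Decrease $r$ so that $r\le r_*$ everywhere and $r\le d$ outside $\mathbb M$. Apply Proposition 2 to a cube $Q\supset\mathbb M$. Since $Q$ is convex, $\lambda_v$ is $K/\rho_v$-Lipschitz on $Q$. Define
$$D=\sum_v d(v)\lambda_v,\qquad P=\{D=0\}.$$
Thus $P$ consists of the simplices whose vertices all lie in $\mathbb M$.

We first show that
$$|D(x)-d(x)|\le\varepsilon\sum_v\rho_v\lambda_v(x).\tag{11}$$
This is trivial at vertices. In a simplex of positive dimension, choose a vertex $u$ as in Proposition 2 and write $x=(1-t)u+tp$, with $p$ in the opposite face. By (5), the error at $x$ is at most $\varepsilon(1-t)\rho_u$ plus $t$ times the error at $p$. Induction on the dimension proves (11).

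The bound (11) is useless at scales much smaller than the simplices. At such scales we remove the large barycentric coordinates. Let $x\in Q$ and $s>0$, with $D(x)\le s$. Put
$$a_v=\max\{\lambda_v(x)-Ks/\rho_v,\,0\},\qquad c=\sum_va_vv,\qquad\mu=1-\sum_va_v.$$
Then
$$\mu=\sum_v\min\{\lambda_v(x),Ks/\rho_v\}\ge\min\{1,Ks/r_*\}.$$
If $v\notin\mathbb M$, then $\rho_v\lambda_v(x)\le d(v)\lambda_v(x)\le s$, so $a_v=0$.

For $z\in Q\cap B_s[x]$, the Lipschitz bound gives
$$0\le\lambda_v(z)-a_v\le2Ks/\rho_v.$$
Hence $z'=(z-c)/\mu$ lies in every simplex containing $z$, with barycentric coordinates $(\lambda_v(z)-a_v)/\mu$. Since $a_vd(v)=0$ for all $v$, we have $D(z)=\mu D(z')$.

Put $\mathbb M'=c+\mu\mathbb M$, which lies in $Q$ by convexity. Then $\operatorname{dist}(z,\mathbb M')=\mu d(z')$. At most $N+1$ coordinates of $z'$ are nonzero, so (11) at $z'$ yields
$$|D(z)-\operatorname{dist}(z,\mathbb M')|\le\delta s/2\qquad(z\in Q\cap B_s[x]).\tag{12}$$

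Next we bound the distance to $P$. If $D(x)>0$, use (12) with $s=2D(x)$. A nearest point $x_1\in\mathbb M'$ to $x$ satisfies
$$|x_1-x|\le(1+\delta)D(x),\qquad D(x_1)\le\delta D(x).$$
Iterating gives
$$\operatorname{dist}(x,P)\le\frac{1+\delta}{1-\delta}D(x)\le2D(x).\tag{13}$$
The first property follows from (11) and (13). The second follows from (12) and (13).

For the third, take $x=v$ and $s=\rho_v/K$. All the numbers $a_{v'}$ vanish, so $\mathbb M'=\mathbb M$. Also $\lambda_v>0$ on $Q\cap B_s(v)$. This ball therefore meets only simplices containing $v$. ∎

Closeness alone does not control topology. Closeness at every scale does, because it produces a retraction with uniform constants.

**Proposition 4.** *There are $\delta_1>0$ and $L_1\ge L$, depending only on $N$ and $L$, and $s_1\in(0,s_0]$, depending only on $N$, $L$ and $s_0$, with the following property. If $\delta\le\delta_1$, every $P$ from Proposition 3 has a continuous retraction $\Pi$ from its closed $s_1$-neighbourhood such that*
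$$|\Pi(z)-z|\le L_1\operatorname{dist}(z,P).$$

*Proof.* Put $e=\operatorname{dist}(\cdot,P)$ and
$$m=17^N,\qquad\Lambda=(1+L)^m,\qquad\eta=\frac1{48\Lambda^2},\qquad\delta_1=\frac\eta{4L},\qquad t_0=\frac{s_0}{4L}.$$

Let $x\in P$ and $t\le t_0$, and take the copy $\mathbb M'$ at scale $s=4Lt$. The rescaled retraction $R'$ is defined on the closed $s$-neighbourhood of $\mathbb M'$ and satisfies (1). For $z\in B_t[x]$ we have $\operatorname{dist}(z,\mathbb M')\le e(z)+\delta s$, and hence $R'(z)\in B_s[x]$. Therefore
$$|R'(z)-z|\le L(e(z)+\eta t),\qquad e(R'(z))\le\eta t.\tag{14}$$

Choose a maximal $t/4$-separated set $\{x_i\}\subset P$, with maps $R'_i$ as in (14). By volume comparison, the balls $B_t(x_i)$ can be divided into $m$ families of disjoint balls. Let $\chi_i$ be a continuous cutoff with values in $[0,1]$, supported in $B_t(x_i)$ and equal to $1$ on $B_{t/2}[x_i]$. For the $j$-th family define
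$$g_j(z)=z+\sum_{i\text{ in family }j}\chi_i(z)(R'_i(z)-z),$$
and put $\Phi=g_m\circ\dots\circ g_1$.

Each $g_j$ multiplies $e+\eta t$ by at most $1+L$. Every partial composition moves $z$ by at most $(\Lambda-1)(e(z)+\eta t)$. If $e(z)\le t/(8\Lambda)$, all the successive images of $z$ therefore remain in a single ball $B_{t/2}[x_i]$. When the family of this ball is applied, $e$ drops to at most $\eta t$. Consequently
$$e(\Phi(z))\le2\Lambda\eta t,\qquad|\Phi(z)-z|\le t/4.$$

Let $\Psi_t(z)=z+\psi(e(z))(\Phi(z)-z)$, where $\psi$ increases continuously from $0$ on $[0,\eta t]$ to $1$ on $[2\eta t,\infty)$. Where $e(z)\le2\eta t$, the displacement bound gives $e(\Psi_t(z))\le3\Lambda\eta t=t/(16\Lambda)$. Thus $\Psi_t$ maps $\{e\le t/(8\Lambda)\}$ into $\{e\le t/(16\Lambda)\}$ and moves its points by at most $t/4$. It fixes the points with $e\le\eta t$.

With $t_k=2^{-k}t_0$, the compositions $\Psi_{t_k}\circ\dots\circ\Psi_{t_0}$ converge uniformly on $\{e\le s_1\}$, where $s_1=t_0/(8\Lambda)$. The limit is a retraction $\Pi$ onto $P$. A point $z$ does not move until $\eta t_k<e(z)$, and then it moves by at most $t_k/2$ in total. We may take $L_1=1/(2\eta)$. ∎

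## 8 Local Topology

Let $\mathbb M$ be a closed $n$-manifold, $n\ge4$. Fix $\varepsilon_0$, depending only on $N$ and $L$, so small that
$$\delta\le\delta_1,\qquad\gamma:=4L_1^2\delta\le\frac1{100L}.$$
Let $P$ be given by Proposition 3, with $r_*\le s_1$.

Suppose that $0\in P$ and that $P$ is $\delta$-close to a copy $\mathbb M'$ in $B_s[0]$, where $s\le s_1$. The two retractions restrict to maps
$$f:P\cap B_s\to\mathbb M',\qquad g:\mathbb M'\cap B_s\to P,$$
which move points by at most $L_1\delta s$. On $B_{3s/4}$, retracting straight segments gives homotopies from $gf$ and $fg$ to the inclusions. These homotopies move points by at most $\gamma s$.

**Proposition 5.** *At every point, $P$ has the integral local homology of $\mathbb R^n$.*

*Proof.* Translate the point to $0$. Choose $s\le s_1$ so small that $P$ is a cone in $B_s$, and take $\mathbb M'$ from Proposition 3.

Fix $k$, and for $0<a\le s/2$ write
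$$H(Z;a)=H_k(Z,Z\setminus B_a[0]).$$
By excision, $f$ and $g$ induce maps between these groups, provided that $a$ is decreased by $\gamma s$. Their compositions agree with the maps induced by inclusion. Since $P$ is a cone, inclusion identifies all the groups $H(P;a)$ with $E=H_k(P,P\setminus\{0\})$.

Put $a_1=s/4$ and $a_2=s/(12L)$. We obtain maps
$$E\xrightarrow{f_*}H(\mathbb M';a_1)\xrightarrow{g_*}E\xrightarrow{f_*}H(\mathbb M';a_2)\xrightarrow{g_*}E.$$
Both compositions from $E$ to $E$ are the identity. The second arrow is therefore surjective and the third is injective. Hence $E$ is isomorphic to the image of the map
$$j:H(\mathbb M';a_1)\to H(\mathbb M';a_2)$$
induced by inclusion.

The compact sets $Z_i=\mathbb M'\cap B_{a_i}[0]$ are nonempty. Retracting segments to a point of $Z_2$ contracts $Z_2$ inside $Z_1$, because $(1+2L)a_2\le a_1$. In the same way, $\mathbb M'\cap B_{s/2}$ contracts inside $\mathbb M'$, so it is orientable.

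Poincaré duality for compact subsets [6, VIII.7] now identifies $j$ with the restriction map in Čech cohomology
$$\check H^{n-k}(Z_1)\to\check H^{n-k}(Z_2).$$
The inclusion $Z_2\subset Z_1$ is homotopic to a constant. The image is therefore $\mathbb Z$ for $k=n$ and zero otherwise. ∎

**Proposition 6.** *The link of every vertex of $P$ is simply connected.*

*Proof.* Translate the vertex to $0$ and take $s$ from the third part of Proposition 3, so that $\mathbb M'=\mathbb M$. The link is homotopy equivalent to $P\cap B_s\setminus\{0\}$, and it is connected by Proposition 5. It suffices to contract a loop $\ell$ in $P\cap\{|z|=s/3\}$ inside this punctured cone.

Let $z\in\mathbb M\cap B_{s/2}$ and $1/2\le\tau\le2$. Applying (5) to $z$ if $\tau\le1$, and to $\tau z$ if $\tau\ge1$, gives $d(\tau z)\le2\varepsilon|\tau-1||z|$. Hence
$$|R(\tau z)-\tau z|\le\tfrac12|\tau-1||z|.\tag{15}$$

As $\tau$ decreases from $1$ to $1/2$, the maps $z\mapsto R(\tau z)$ form a homotopy of $\mathbb M\cap B_{s/2}\setminus\{0\}$ into itself. The final map multiplies norms by at most $3/4$. Repeating this homotopy moves $f\ell$ into a punctured Euclidean neighbourhood of $0$ in $\mathbb M$, which is simply connected. Thus $f\ell$ bounds a singular disc in $\mathbb M\cap B_{s/2}\setminus\{0\}$.

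We push this disc away from $0$. Let $\chi$ decrease continuously from $1$ on $[0,s/20]$ to $0$ on $[s/10,\infty)$, and put
$$h(z)=R\big((1+\chi(|z|))z\big).$$
By (15), $h$ maps $\mathbb M\cap B_{s/2}$ into itself, never decreases norms, and multiplies them by at least $3/2$ on $B_{s/20}$. It fixes $f\ell$. After finitely many applications of $h$, the disc lies in $\{s/20\le|z|<s/2\}$.

Its image under $g$ is a disc in $P\cap B_s\setminus\{0\}$ bounded by $gf\ell$. The loop $gf\ell$ is homotopic to $\ell$ in the same set. ∎

*Proof of Theorem 3.* We may assume $n\ge4$. Propositions 5 and 6 and (T1) show that $P$ is a closed $n$-manifold, for every $r_*\le s_1$.

The maps $R|_P$ and $\Pi|_{\mathbb M}$ move points by at most $L_1r_*$. For small $r_*$, retracting straight segments gives homotopies from their compositions to the identities. The tracks, measured in $\mathbb M$, have diameter at most $Cr_*$. The constant $C$ and the radius $s_1$ do not depend on $r_*$. Taking $r_*$ sufficiently small, (T2) shows that $\mathbb M$ is homeomorphic to $P$. ∎

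For $n=4$ the complex $P$ is a PL manifold, and PL four-manifolds are smoothable [15]. Together with Whitehead's theorem [23], this proves (b)⇒(a) and the last assertion of Theorem 2.

## 9 Euclidean Spaces

Solution sets of semismooth equations with an error bound have zero defect.

**Proposition 7.** *Let the compact set $\mathbb M\subset\mathbb R^N$ be the zero set of a semismooth map $F$ defined near $\mathbb M$. If $d\le C|F|$ near $\mathbb M$, then $\omega=0$ everywhere.*

*Proof.* Fix $y\in\mathbb M$ and $\theta>0$. For $x\in\mathbb M$ sufficiently close to $y$, put $g(t)=F(y+t(x-y))$. The mean value theorem for Clarke Jacobians [5] gives
$$g'(t)\in\partial F(y+t(x-y))(x-y)$$
wherever the derivative exists. Hence $|g(t)-tg'(t)|\le\theta t|x-y|$ almost everywhere. Since $g(0)=g(1)=0$, inequality (4) yields
$$d(x+\tau(y-x))\le C\theta\tau|x-y|\qquad(0\le\tau\le1).$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\operatorname{dist}(y-x,T_x\mathbb M)\le C\theta|x-y|$. ∎

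A semismooth retraction $R$ onto a compact set satisfies (1) near that set, because it is locally Lipschitz. Proposition 7 applies to $F=\mathrm{id}-R$, since $d\le|F|$. This proves (c)⇒(b).

A compact polyhedron is a PL retract of a neighbourhood [21], and PL maps are semismooth. This proves (a)⇒(c).

**Example 1.** The manifold assumption in Theorem 3 cannot be dropped. Let $h\ge0$ be smooth and vanish exactly on the Cantor set. The set
$$\{(s,t):0\le s\le1,\ 0\le t\le h(s)\}$$
is a semismooth retract of the plane, obtained by truncating first $s$ and then $t$. It is therefore a Newton space. Its points with a neighbourhood homeomorphic to $\mathbb R^2$ form infinitely many components, so it is not homeomorphic to a finite complex.

## 10 Curvature Bounded Above

The coordinates in the next proposition are distance functions. Their use for bi-Lipschitz embeddings is known, see [12]. What we need in addition is that their defect vanishes.

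**Proposition 8.** *A closed manifold $\mathbb M$ with a compatible length metric of curvature bounded above has a coordinate system that makes it a Newton space.*

*Proof.* We use the standard facts on CAT($\kappa$) spaces from [2, Chapters II.1 and II.3]. After scaling, there is $0<r<1/10$ such that all closed balls of radius $10r$ are convex CAT(1) spaces. The distance to the center is convex on each such ball. Since $\mathbb M$ is a manifold, its local geodesics can be extended [2, II.5.12].

Choose an $r/10$-dense set $p_1,\dots,p_N$. Let $\psi$ be smooth and nondecreasing, constant on $[0,r/4]$ and on $[4r,\infty)$, and equal to the identity on $[r/2,3r]$. Define the Lipschitz map
$$\phi(x)=\big(\psi(\operatorname{dist}(x,p_i))\big)_{i=1}^N.$$

If $0<\operatorname{dist}(x,x')\le r$, extend the geodesic from $x$ through $x'$ by length $r$, to a point $q$. Choose $p_i$ within $r/10$ of $q$. By comparison, the angle at $x'$ between $q$ and $p_i$ is less than $\pi/3$. The angle between $x$ and $p_i$ therefore exceeds $2\pi/3$. The first variation formula and convexity give
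$$\phi_i(x)-\phi_i(x')\ge\tfrac12\operatorname{dist}(x,x').$$
If $\operatorname{dist}(x,x')>r$, a point $p_i$ within $r/10$ of $x'$ gives $\phi_i(x)-\phi_i(x')\ge2r/5$. Thus $\phi$ is bi-Lipschitz. Small balls contract along geodesics, so Lemma 1 supplies $R$.

Fix $y$, and let $\Gamma$ be the compact set of unit speed geodesics $\xi:[0,r]\to\mathbb M$ starting at $y$. Every $x$ near $y$ has the form $\xi(t)$ with $\xi\in\Gamma$.

The coordinate $\phi_i$ is constant near $y$ unless $r/4\le\operatorname{dist}(y,p_i)\le4r$. In that range, the functions $u_\xi(t)=\operatorname{dist}(\xi(t),p_i)$ are convex. Their initial derivatives
$$u'_\xi(0)=-\cos\angle_y(\xi,p_i)$$
depend continuously on $\xi$, because the vertex $y$ is fixed. By Dini's theorem, the quotients $(u_\xi(t)-u_\xi(0))/t$ decrease to $u'_\xi(0)$ uniformly on $\Gamma$.

The left derivative $u'_\xi(t-)$ lies between $u'_\xi(0)$ and $(u_\xi(2t)-u_\xi(t))/t$, so it also converges uniformly to $u'_\xi(0)$. Since $\psi$ is smooth,
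$$\phi(y)-\phi(\xi(t))=-t\,(\phi\circ\xi)'(t-)+o(t)$$
uniformly on $\Gamma$. The first term on the right is tangent to $\phi(\mathbb M)$ at $\phi(\xi(t))$. Hence $\omega(y)=0$. ∎

This proves (d)⇒(b). Conversely, every finite simplicial complex has a CAT(1) metric, obtained from the all-right spherical metric on its barycentric subdivision ([1], see also [2, Chapter II.5]). This gives (a)⇒(d) and completes the proof of Theorem 2.

**Corollary 2.** *Every closed manifold with a locally CAT(0) length metric is triangulable. In dimension four it is smoothable.*

## 11 Conclusions

With coordinates and a retraction, the step (3) is super-linear at all regular zeros exactly when the defect vanishes. On a closed manifold, this pointwise condition produces polyhedra that reproduce the local homology of the space and have simply connected vertex links. These polyhedra are eventually homeomorphic to the manifold. For closed manifolds, the existence of a Newton space structure, of a semismooth retraction, of an upper curvature bound and of a triangulation are therefore one and the same condition. The triangulating homeomorphism comes from (T2), and we make no claim that it is Lipschitz.
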